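# Learning Noisy Perceptrons without Coordinates in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perceptron can be learned from correctly labeled examples by a pivoting algorithm that never sees a coordinate. Such an algorithm only asks on which side of a hyperplane through some examples another example lies. The known efficient algorithms for noisy labels instead rescale the examples and average them. We ask whether noise can be overcome with the combinatorial questions alone. We give an algorithm that does so, for every distribution on $R^n$, in time $\exp(O(n^{1/3}\log^2(n/\epsilon)))$. When each label is flipped with an unknown probability of at most $\Delta<1/2$, it outputs a classifier with error at most $\Delta+\epsilon$. The best earlier bounds we know of in this model are exponential in $n$ with noise, and $\exp(O(\sqrt{n\log n}))$ even without noise. For distributions that do not concentrate near hyperplanes, including all log-concave densities, the time is polynomial.

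The result can also be put geometrically. Vectors are drawn from a distribution on an unknown open halfspace, and each is negated with probability $\Delta$. We are told only the sign patterns of the linear dependencies among them. For fixed $\Delta$ and $\epsilon$, time $\exp(O(n^{1/3}\log^2 n))$ suffices to recognize, with error $\epsilon$, whether a new vector was negated.

## 1. Introduction

Learning a perceptron (a linear threshold function) from correctly labeled examples is a Linear Programming problem. It can be solved with very little information about the examples. A simplex method with a combinatorial pivot rule expresses one example in a basis of other examples and looks only at the *signs* of the coefficients. We call this operation a *sign test*. For examples in general position, sign tests reveal the signs of determinants, that is, the *order type* of the sample. The randomized algorithms of Kalai [17] and of Matoušek, Sharir and Welzl [20], combined with the sampling method of Clarkson [7], solve a system of $m$ inequalities in $n$ variables in this way in expected time $\mathrm{poly}(m)\exp(O(\sqrt{n\log n}))$.

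With *random classification noise*, each label is flipped with probability $\Delta<1/2$, and the system of inequalities becomes infeasible. Cohen [8] remarked that the direct Linear Programming approach does not appear to survive noise. Her polynomial-time algorithm manufactures new, reliable inequalities. It scales the examples, removes outliers, and computes centers of mass. The other efficient algorithms we know of also compute with coordinates. They include those of Bylander [5], of Blum, Frieze, Kannan and Vempala [1], and of Dunagan and Vempala [13]. They also include the algorithms for non-uniform noise [9, 6] and the strongly polynomial learner of Diakonikolas, Tzamos and Kane [12].

This paper asks whether that arithmetic is needed. *Can a noisy perceptron be learned from sign tests alone?*

The obvious methods take time exponential in $n$. One can try every separable labeling of a sample, or wait for a subsample with no flipped label. Recovering coordinates from the signs is not an available shortcut. It is NP-hard to decide whether an order type has coordinates [23], and the coordinates may require exponentially many bits [15]. A generic way of making an algorithm noise tolerant is not to be expected either. Linear dependencies among examples suffice to learn parity functions, yet the best known time for noisy parities is $2^{O(n/\log n)}$ [2].

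Our main result is an algorithm that uses only labels and sign tests and runs in time
$$\exp\left(O\left(n^{1/3}\log^2(n/\epsilon)\right)\right).$$
It makes no assumption on the margin, on general position, or on the binary representation of the examples. The noise level may vary from example to example in an unknown way, up to a bound $\Delta$ (Massart noise). The error is at most $\Delta+\epsilon$. For uniform noise this is within $\epsilon$ of the optimum. For non-uniform noise it is the guarantee of the polynomial-time algorithms that do see coordinates [9, 6], and there is evidence that those cannot do substantially better [10, 21].

The exponent $1/3$ is below the exponent $1/2$ of the noise-free pivoting algorithms, so to our knowledge the bound is new even for $\Delta=0$. It does not yield a faster pivoting algorithm, because our classifier is not a perceptron. Under uniform noise, one additional call to a noise-free solver turns it into a perceptron. We do not obtain polynomial time for all distributions, but we do for those that are spread out in some unknown coordinate system.

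The main step is a symmetry argument that takes the place of outlier removal. After scaling with respect to a random basis, the target is a sum of functions of one coordinate each, and sign tests can sort the examples along each coordinate. We show that on a polynomial fraction of the examples, no term of this sum exceeds the sum itself. These examples lie in an unknown box, and the remaining work is to suppress the examples outside it.

Section 2 defines the model and outlines the algorithm. Section 3 shows how to classify a polynomial fraction of the distribution, and Section 4 assembles the full classifier. Section 5 gives the polynomial bounds. Section 6 compares our techniques with earlier ones, and Section 7 lists open problems.

## 2. Preliminaries and Outline

Let $\chi$ be a distribution on $R^n$, $n\ge2$, and let $\mathbf h$ be a vector with $\mathrm{Prob}_\chi\{\mathbf h\cdot\mathbf x=0\}=0$. The label $y$ of an example $\mathbf x$ is $\mathrm{sgn}(\mathbf h\cdot\mathbf x)$, flipped independently with probability $\Delta(\mathbf x)\le\Delta<1/2$. The bound $\Delta$ is given. The distribution, the vector $\mathbf h$ and the function $\Delta(\mathbf x)$ are not. The noise is *uniform* if $\Delta(\mathbf x)\equiv\Delta$. A nonzero threshold is handled as usual by appending a constant coordinate.

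We assume $0<\epsilon\le\min\{1/2,\,1-2\Delta\}$ and write
$$L=\log(n/\epsilon),\qquad \kappa=1-2\Delta-\epsilon\in[0,1].$$
We take $\Delta$ and $\epsilon$ to be rationals of $O(L)$ bits, since rounding $\Delta$ up only changes $\epsilon$ by a constant factor. *Polynomial* means $(n/\epsilon)^{O(1)}$, and *subexponential* means $\exp(O(n^{1/3}L^2))$. In both we allow a further factor polynomial in $\log(1/\delta)$, where $\delta$ is the failure probability.

We use two standard estimates.

**Proposition 2.1** [16] *The average of $m$ independent random variables, each confined to an interval of length $a$, deviates from its expectation by more than $\gamma$ with probability at most $2e^{-2m\gamma^2/a^2}$.*

**Proposition 2.2** [24] *Consider a class of events of VC dimension $V$. With probability $1-\delta$, a sample of size $O(\gamma^{-2}(V\log(1/\gamma)+\log(1/\delta)))$ estimates the probabilities of all these events to within $\gamma$.*

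### 2.1. Sign Tests

**Definition 2.3** A *sign test* takes linearly independent examples $\mathbf a_1,\dots,\mathbf a_k$ and another example $\mathbf x$. It reports whether $\mathbf x$ is in their span. If $\mathbf x=\sum_j c_j\mathbf a_j$, it also reports $\mathrm{sgn}\,c_j\in\{-1,0,1\}$ for each $j$.

Our algorithms receive each example as a name together with a label. They learn nothing else about it except through sign tests, each of which takes unit time. Linear independence can be checked by adding examples one at a time. The answers do not change if all examples undergo one invertible linear map, or if each example is multiplied by its own positive number.

**Theorem 2.4** *There is a subexponential-time algorithm that uses only labels and sign tests and, with probability $1-\delta$, outputs a classifier $f$ with*
$$\mathrm{Prob}\{f(\mathbf x)\ne y\}\le\Delta+\epsilon .$$
*The classifier is evaluated on a new example in subexponential time, using polynomially many sign tests.*

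### 2.2. Rules and Scores

A *rule* is a function $\phi:R^n\to\{-1,0,1\}$, where $0$ means that the rule abstains. Its *score* is
$$\mathrm E\{\,y\phi(\mathbf x)-\kappa|\phi(\mathbf x)|\,\}=(1-\kappa)\,\mathrm{Prob}\{\phi(\mathbf x)\ne0\}-2\,\mathrm{Prob}\{\phi(\mathbf x)=-y\}.$$
A rule with score at least $\tau>0$ therefore satisfies
$$\mathrm{Prob}\{\phi(\mathbf x)\neq0\}\ge\tau,\qquad \mathrm{Prob}\{\phi(\mathbf x)=-y\mid\phi(\mathbf x)\ne0\}\le\Delta+\epsilon/2. \tag{1}$$

### 2.3. Sketch of the Algorithm

Set
$$p=\frac1{16n^3},\qquad \tau=\frac{\epsilon p^2}{256\,n}.$$
Most of the paper is devoted to the following theorem.

**Theorem 2.5 (Rule Identification)** *Using only labels and sign tests, a rule with score at least $\tau$ can be found with probability $1-\delta$ in subexponential time. The rule is evaluated in subexponential time, using polynomially many sign tests.*

The algorithm of Theorem 2.4 finds such a rule, restricts $\chi$ to the examples on which the rule abstains, and repeats.

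## 3. Proof of the Rule Identification Theorem

We first explain the plan. Express an example in a random basis and divide it by its first coordinate. The target then becomes a sum $g=\lambda_1+\sum_j\lambda_ju_j$, where the $u_j$ are the scaled coordinates. We cannot observe $u_j$, but we can observe its rank among reference examples. Each term $\lambda_ju_j$ is approximately an unknown function of that rank, and sums of such functions form a linear space of polynomial dimension.

This is useful only where the terms are bounded and their sum is not much smaller than the bound. With coordinates, outlier removal and a change of basis would arrange this. We can do neither, since ranks do not tell us whether the largest value of $u_j$ is twice the median or astronomically larger.

Section 3.2 shows that a random basis already has the required property on a polynomial fraction of the examples. Section 3.3 translates this into a statement about an unknown box of rank vectors. Section 3.4 finds a region on which the indicator of the box is close to a polynomial of degree about $n^{1/3}$. Section 3.5 then finds the rule by a linear program whose data are ranks and labels.

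### 3.1. Frames and Ranks

A *frame* consists of linearly independent examples $\mathbf a_1,\dots,\mathbf a_k$, called the *basis*, and *reference examples* $\mathbf z_1,\dots,\mathbf z_M$. For $\mathbf x$ in the span of the basis write $\mathbf x=\sum_jc_j(\mathbf x)\mathbf a_j$. We call $\mathbf x$ *visible* if it is in the span and $c_1(\mathbf x)\neq0$. For visible $\mathbf x$ and $2\le j\le k$ define
$$u_j(\mathbf x)=\frac{c_j(\mathbf x)}{c_1(\mathbf x)},\qquad q_j(\mathbf x)=\left|\{i:\ \mathbf z_i\text{ is visible and }u_j(\mathbf z_i)\le u_j(\mathbf x)\}\right| .$$
The *rank vector* $\mathbf q(\mathbf x)=(q_2(\mathbf x),\dots,q_k(\mathbf x))$ lies in the grid $G=\{0,\dots,M\}^{k-1}$, which is a single point when $k=1$.

**Proposition 3.1** *With $M+1$ sign tests, after the reference examples have been tested once, we can decide whether $\mathbf x$ is visible and, if so, find $\mathrm{sgn}\,c_1(\mathbf x)$ and $\mathbf q(\mathbf x)$.*

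*Proof:* One test against the basis decides visibility and gives $\mathrm{sgn}\,c_1(\mathbf x)$. If $\mathbf z$ is visible, then $\mathbf z,\mathbf a_2,\dots,\mathbf a_k$ is a basis of the same subspace, and
$$\mathbf x=\frac{c_1(\mathbf x)}{c_1(\mathbf z)}\,\mathbf z+\sum_{j\ge2}c_1(\mathbf x)\big(u_j(\mathbf x)-u_j(\mathbf z)\big)\mathbf a_j .$$
So one test against this basis compares $u_j(\mathbf x)$ with $u_j(\mathbf z)$ for every $j$. ∎

The following quantities appear only in the analysis. Put $\lambda_j=\mathbf h\cdot\mathbf a_j/|\mathbf h\cdot\mathbf a_1|$, and for visible $\mathbf x$ put
$$g(\mathbf x)=\lambda_1+\sum_{j\ge2}\lambda_ju_j(\mathbf x)=\frac{\mathbf h\cdot\mathbf x}{|\mathbf h\cdot\mathbf a_1|\,c_1(\mathbf x)} .$$
The *oriented label* $y'=y\,\mathrm{sgn}\,c_1(\mathbf x)$ is observable, and it satisfies
$$\mathrm E\{y'\mid\mathbf x\}=(1-2\Delta(\mathbf x))\,\mathrm{sgn}\,g(\mathbf x). \tag{2}$$

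### 3.2. Dominant Examples

Call $\mathbf x$ *dominant* if it is visible and
$$|\lambda_ju_j(\mathbf x)|\le1\quad(2\le j\le k),\qquad |g(\mathbf x)|\ge1 .$$

**Proposition 3.2** *Choose $k$ uniformly from $\{1,\dots,n\}$, and draw $\mathbf a_1,\dots,\mathbf a_k,\mathbf x$ independently from $\chi$. With probability at least $8p$, the $\mathbf a_j$ are linearly independent and $\mathbf x$ is dominant.*

*Proof:* Draw $\mathbf x_0,\dots,\mathbf x_n$ independently from $\chi$. Let $E_k$ be the event that $\mathbf x_0,\dots,\mathbf x_k$ span a space of dimension exactly $k$. Almost surely $\mathbf x_0\ne\mathbf0$, so the least $k$ for which $\mathbf x_0,\dots,\mathbf x_k$ are dependent is between $1$ and $n$. For this $k$ the event $E_k$ holds. Hence $\sum_{k=1}^n\mathrm{Prob}\{E_k\}\ge1$.

On $E_k$ there is a nontrivial dependency $\sum_{i=0}^k\alpha_i\mathbf x_i=\mathbf 0$, unique up to a scalar. Put $\mu_i=\alpha_i\,\mathbf h\cdot\mathbf x_i$. The $\mu_i$ are not all zero and they sum to zero, so at least two are nonzero. Call an ordered pair $(i,i')$ of distinct indices *leading* if $|\mu_i|\ge|\mu_{i'}|\ge|\mu_j|$ for all other $j$. Some pair is always leading. The event $E_k$ is invariant under permutations of $\mathbf x_0,\dots,\mathbf x_k$, and so
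$$\mathrm{Prob}\{E_k\text{ holds and }(0,1)\text{ is leading}\}\ge\frac{\mathrm{Prob}\{E_k\}}{k(k+1)} .$$

Suppose this event occurs, and take $\mathbf x=\mathbf x_0$ and $\mathbf a_j=\mathbf x_j$. Both $\alpha_0$ and $\alpha_1$ are nonzero. By uniqueness of the dependency, the $\mathbf a_j$ are independent. We have $c_j(\mathbf x)=-\alpha_j/\alpha_0$, so $\mathbf x$ is visible, and
$$|\lambda_ju_j(\mathbf x)|=\frac{|\mu_j|}{|\mu_1|}\le1,\qquad |g(\mathbf x)|=\frac{|\mu_0|}{|\mu_1|}\ge1 .$$
Averaging over $k$ gives probability at least $1/(n^2(n+1))\ge8p$. ∎

### 3.3. From Values to Ranks

A *box* is a subset of $G$ that is a product of intervals. A function on $G$ is *additive* if it is a constant plus a sum of functions of one coordinate each. We state the next proposition for general coefficients, because it is used again in Section 5.

**Proposition 3.3** *Fix a basis, a number $0<\tau\le1$, and a function $g=\lambda_1+\sum_{j\ge2}\lambda_ju_j$ with $|\lambda_1|\le1$. Draw the $M$ reference examples from $\chi$. They determine a box $K$, an additive function $\psi$ with $|\psi|\le2n$ on $G$, and a set of "coarse" examples of expected measure at most $7n/(\tau M)$. Every visible $\mathbf x$ that is not coarse satisfies:*

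1. *If $|\lambda_ju_j(\mathbf x)|\le1$ for all $j\ge2$, then $\mathbf q(\mathbf x)\in K$.*
2. *If $\mathbf q(\mathbf x)\in K$, then $|\psi(\mathbf q(\mathbf x))-g(\mathbf x)|\le n\tau$.*

*Proof:* Let $J=\{j\ge2:\lambda_j\neq0\}$. Let $v_j(t)$ be the $t$-th smallest value of $u_j$ on the visible reference examples, counted with multiplicity. Put $v_j(0)=-\infty$, and $v_j(t)=+\infty$ if $t$ exceeds their number. For $j\in J$ let $I_j$ be the interval $\{t:|\lambda_jv_j(t)|\le2\}$. Let $\psi_j(t)=\lambda_jv_j(t)$ on $I_j$, and $\psi_j(t)=0$ elsewhere. Define
$$K=\{\mathbf q: q_j\in I_j\text{ for all }j\in J\},\qquad \psi(\mathbf q)=\lambda_1+\sum_{j\in J}\psi_j(q_j).$$

Write $\bar u_j(\mathbf x)=v_j(q_j(\mathbf x))$. This is the largest reference value not exceeding $u_j(\mathbf x)$, or $-\infty$ if there is none. Call a visible $\mathbf x$ *coarse* if, for some $j\in J$, the interval
$$\big(\,|\lambda_j|\bar u_j(\mathbf x),\ |\lambda_j|u_j(\mathbf x)\,\big] \tag{3}$$
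contains an integer multiple of $\tau$ that lies in $[-3,3]$.

Fix $j$ and such a multiple $w$, and draw $\mathbf x$ from $\chi$. Consider the visible members of $\mathbf x,\mathbf z_1,\dots,\mathbf z_M$ that have $|\lambda_j|u_j\ge w$. If (3) contains $w$, then $\mathbf x$ has strictly the smallest $u_j$ among them. By symmetry this has probability at most $1/(M+1)$. There are at most $7n/\tau$ pairs $(j,w)$, which gives the bound on the expected measure.

Now let $\mathbf x$ be visible and not coarse, and let $j\in J$. If either endpoint of (3) lies in $[-2,2]$, the interval has length less than $\tau$. Otherwise its part of length $\tau$ next to that endpoint would contain a multiple of $\tau$ in $[-3,3]$. Under the hypothesis of claim 1 this applies to the right endpoint. It gives $|\lambda_j\bar u_j(\mathbf x)|\le1+\tau\le2$, so $q_j(\mathbf x)\in I_j$. Under the hypothesis of claim 2 it applies to the left endpoint. It gives $|\psi_j(q_j(\mathbf x))-\lambda_ju_j(\mathbf x)|<\tau$, and we sum over $j$. ∎

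A *random frame* has its basis drawn as in Proposition 3.2, and $M=\lceil7n/(p\tau^2)\rceil$ reference examples drawn from $\chi$. If the $\mathbf a_j$ are dependent, the attempt is abandoned.

Call $\mathbf x$ *strong* if it is visible, $\mathbf q(\mathbf x)\in K$, and $|\psi(\mathbf q(\mathbf x))|\ge1/2$. Define the *defect* $e(\mathbf x)$ to be $|\psi(\mathbf q(\mathbf x))|$ if $\mathbf x$ is visible, $\mathbf q(\mathbf x)\in K$, and $\psi(\mathbf q(\mathbf x))g(\mathbf x)<0$. In all other cases $e(\mathbf x)=0$. A frame is *good* if
$$\mathrm{Prob}\{\mathbf x\text{ is strong}\}\ge2p\qquad\text{and}\qquad\mathrm E\{e(\mathbf x)\}\le3n\tau .$$

**Corollary 3.4** *A random frame is good with probability at least $3p$.*

*Proof:* By Proposition 3.2, the measure of the dominant examples has expectation at least $8p$. It is therefore at least $4p$ with probability at least $4p$. By Proposition 3.3 and Markov's inequality, the coarse examples have measure more than $\tau$ with probability at most $p$.

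Suppose the first measure is at least $4p$ and the second is at most $\tau$. A dominant example that is not coarse is strong, because $n\tau\le1/2$. Such examples have measure at least $4p-\tau\ge2p$. The defect is at most $2n$ on coarse examples and at most $n\tau$ on all others. ∎

### 3.4. Choosing a Region

There are $\exp(\Theta(n\log M))$ boxes when $k=n$, too many to try. We instead look for a region in which no rank vector violates many of the inequalities that define $K$. The construction adapts the trade-off between frequent and rare variables that Diakonikolas, Kane and Ren [11] used to learn disjunctions agnostically. Set
$$\theta=\frac1{2\lceil n^{1/3}\rceil},\qquad r=\lceil4\theta n\rceil,\qquad s=\lceil\theta^{-1}\ln(2/p)\rceil .$$
Thus $2\le r=O(n^{2/3})$ and $s=O(n^{1/3}\log n)$.

A *wall* is a subset of $G$ of the form $\{q_j\le t\}$ or $\{q_j\ge t\}$, possibly empty. There are $2(k-1)$ *directions*, and the walls of one direction are nested. The complement of a nonempty box $K$ is the union of one wall in each direction. We call these the *walls of $K$*.

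Let $Q$ be a multiset of rank vectors and let $U\subseteq G$. In each direction, the *tail* of $U$ is the largest wall that contains at most a $\theta$ fraction of $Q\cap U$. The *core* of $U$ consists of the vectors of $U$ that lie in at most $r$ tails. A member of $Q\cap U$ lies in at most $2n\theta\le r/2$ tails on average. Hence the core contains at least half of $Q\cap U$.

Start from $U=G$ and perform at most $s$ *steps*. Each step deletes from $U$ either some wall or the current core. Let $\mathcal Y(Q)$ be the family of the cores of all sets $U$ that can be reached in this way. We need two counts.

- Each step offers $O(nM)$ choices. So $\mathcal Y(Q)$ has $\exp(O(n^{1/3}L^2))$ members, and their descriptions can be listed in time polynomial in this bound and in $|Q|$.
- Each member is described by $O(ns)$ walls. So all the families $\mathcal Y(Q)$ are contained in one family $\mathcal Y^*$ of size $\exp(O(nsL))$ that does not depend on $Q$.

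**Proposition 3.5** *Let $|Q|\le m$. Suppose at least $pm$ members of $Q$ are marked, and all marked members lie in a box $K$. Then there is $Y\in\mathcal Y(Q)$ such that $Y$ contains at least $p^2m/4$ marked members, and every vector in $Y$ lies in at most $r$ walls of $K$.*

*Proof:* We choose the steps as follows.

1. If some wall of $K$ contains more than a $\theta$ fraction of $Q\cap U$, delete that wall.
2. Otherwise, if the core contains fewer than $p^2m/4$ marked members, delete the core.
3. Otherwise stop, and let $Y$ be the core.

When we stop, every wall of $K$ is contained in the tail of its direction. So $Y$ has both properties, and it remains to count the steps.

Steps of the first kind lose no marked member. Let $i=\lceil\log_2(2/p)\rceil\le2/p$. Up to $i$ steps of the second kind lose fewer than $pm/2$ marked members in total. On the other hand, $i$ such steps would leave $|Q\cap U|\le2^{-i}m\le pm/2$. Hence there are fewer than $i$ of them, and $|Q\cap U|>pm/2$ throughout. Every step multiplies $|Q\cap U|$ by at most $1-\theta$. The number of steps is therefore at most $\theta^{-1}\ln(2/p)\le s$. ∎

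On such a region the box can be replaced by a polynomial, in the manner of Nisan and Szegedy [22]. Let $d=\lceil\sqrt r\,\ln(2/\tau)\rceil=O(n^{1/3}L)$. Let $W$ be the linear space spanned by the functions on $G$ that depend on at most $d+1$ coordinates. It is spanned by the indicators of assignments to at most $d+1$ coordinates, and their number is
$$N\le(n(M+1))^{d+1}=\exp(O(n^{1/3}L^2)).$$

**Proposition 3.6** *Suppose every vector in $Y$ lies in at most $r$ walls of $K$. Let $\psi$ be additive with $|\psi|\le2n$. Then there is $\Psi^*\in W$ such that $\Psi^*=\psi/(2n)$ on $Y\cap K$ and $|\Psi^*|\le\tau$ on $Y\setminus K$.*

*Proof:* Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$P(i)=T_d\!\left(\frac{r+1-2i}{r-1}\right)\Big/\,T_d\!\left(\frac{r+1}{r-1}\right).$$
Then $P(0)=1$. For $1\le i\le r$ the numerator is at most $1$ in absolute value. The denominator is at least
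$$\frac12\left(\frac{\sqrt r+1}{\sqrt r-1}\right)^d\ge\frac12e^{d/\sqrt r}\ge\frac1\tau .$$
Let $\nu(\mathbf q)$ be the number of walls of $K$ that contain $\mathbf q$. This function is additive, and it vanishes exactly on $K$. Take $\Psi^*=P(\nu)\,\psi/(2n)$. ∎

### 3.5. Obtaining a Rule

For $Y\subseteq G$, $\Psi\in W$ and $t\ge0$, define the rule
$$\phi_{Y,\Psi,t}(\mathbf x)=\begin{cases}\mathrm{sgn}\,c_1(\mathbf x)\cdot\mathrm{sgn}\,\Psi(\mathbf q(\mathbf x))&\text{if $\mathbf x$ is visible, $\mathbf q(\mathbf x)\in Y$, and $|\Psi(\mathbf q(\mathbf x))|>t$,}\\0&\text{otherwise.}\end{cases}$$
By Proposition 3.1 it is evaluated with $M+1$ sign tests. One *trial* of the algorithm consists of the following steps.

1. Draw a random frame.
2. Draw $m$ fresh labeled examples. Compute the rank vectors $\mathbf q_i$ and oriented labels $y_i'$ of the visible ones. Let $Q$ be the multiset of these rank vectors.
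3. For each $Y\in\mathcal Y(Q)$, find $\Psi\in W$ that maximizes
$$V_Y(\Psi)=\frac1m\sum_{i:\,\mathbf q_i\in Y}\big(y_i'\Psi(\mathbf q_i)-\kappa|\Psi(\mathbf q_i)|\big)$$
subject to $|\Psi(\mathbf q_i)|\le1$ whenever $\mathbf q_i\in Y$.
4. For each such pair $(Y,\Psi)$, try $t=0$ and all values $t=|\Psi(\mathbf q_i)|$. If some $\phi_{Y,\Psi,t}$ has empirical score at least $7\tau$, output it.

Since $\kappa\ge0$, Step 3 is a linear program. Its variables are the $N$ coefficients of $\Psi$, together with numbers $w_i$ that satisfy $\pm\Psi(\mathbf q_i)\le w_i\le1$ and replace $|\Psi(\mathbf q_i)|$ in the objective. Its constraints have coefficients in $\{0,\pm1\}$, and it is solved in time polynomial in $N$ and $m$ [18].

We run $\lceil p^{-1}\ln(2/\delta)\rceil$ trials and return the first rule that is output. We take $m=\lceil\exp(Cn^{1/3}L^2)\log(2/\delta)\rceil$ for a sufficiently large absolute constant $C$. The total time is subexponential.

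**Proposition 3.7** *With probability at least $1-\delta/2$, every rule output by a trial has score at least $6\tau$.*

*Proof:* Condition on the frame of a trial. The score of $\phi_{Y,\Psi,t}$ is a linear combination, with coefficients at most $2$ in absolute value, of the probabilities of the four events
$$\{\mathbf x\text{ visible},\ \mathbf q(\mathbf x)\in Y,\ \pm\Psi(\mathbf q(\mathbf x))>t,\ y'=\pm1\}.$$
Fix $Y$ and the two signs. As $\Psi$ and $t$ vary, these events form a class of VC dimension at most $N+1$. Apply Proposition 2.2 with $\gamma=\tau/8$, and take a union bound over the signs, over $Y\in\mathcal Y^*$, and over the trials. For our choice of $m$, all empirical scores are within $\tau$ of the true ones. ∎

**Proposition 3.8** *A trial whose frame is good outputs a rule with probability at least $1/2$.*

*Proof:* By Proposition 2.1, with probability at least $3/4$ the sample contains at least $pm$ strong examples and has average defect at most $4n\tau$. Condition on unlabeled examples with these two properties. Mark the strong ones. Take $Y$ from Proposition 3.5 and $\Psi^*$ from Proposition 3.6. Neither depends on the labels, and $\Psi^*$ is feasible in Step 3.

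We use (2) to bound the expectation, over the labels, of the term of $V_Y(\Psi^*)$ that belongs to an example $\mathbf x_i$.

- If $\mathbf q_i\in Y\cap K$ and $\psi(\mathbf q_i)g(\mathbf x_i)\ge0$, it is at least $(1-2\Delta-\kappa)|\Psi^*(\mathbf q_i)|=\epsilon|\Psi^*(\mathbf q_i)|$.
- If $\mathbf q_i\in Y\cap K$ and $\psi(\mathbf q_i)g(\mathbf x_i)<0$, it is at least $-2|\Psi^*(\mathbf q_i)|\ge\epsilon|\Psi^*(\mathbf q_i)|-3e(\mathbf x_i)/(2n)$.
- If $\mathbf q_i\in Y\setminus K$, it is at least $-2\tau$.

At least $p^2m/4$ strong examples lie in $Y$, and each has $|\Psi^*|\ge1/(4n)$. Therefore
$$\mathrm E\{V_Y(\Psi^*)\}\ \ge\ \frac{\epsilon p^2}{16n}-\frac{3}{2n}\cdot4n\tau-2\tau\ =\ 8\tau .$$
The labels are independent given the examples. By Proposition 2.1, $V_Y(\Psi^*)\ge7\tau$ with probability at least $3/4$. In that case the maximizer $\Psi$ also has $V_Y(\Psi)\ge7\tau$.

For $|a|\le1$ we have
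$$y'a-\kappa|a|=\int_0^1\mathbf 1\{|a|>t\}\,(y'\,\mathrm{sgn}\,a-\kappa)\,dt .$$
So $V_Y(\Psi)$ is the average over $t\in[0,1]$ of the empirical score of $\phi_{Y,\Psi,t}$. Some $t$ attains at least the average, and Step 4 tries every value that the empirical score takes. ∎

By Corollary 3.4 and Proposition 3.8, each trial outputs a rule with probability at least $p$. All trials fail with probability at most $\delta/2$. Together with Proposition 3.7, this proves Theorem 2.5.

## 4. Assembling the Classifier

We now prove Theorem 2.4. The algorithm maintains a list of rules, initially empty. Let $A$ be the set of examples on which all rules in the list abstain. In each round we estimate $\chi(A)$ to within $\epsilon/8$.

- If the estimate is at most $3\epsilon/8$, we stop. In this case $\chi(A)\le\epsilon/2$.
- Otherwise $\chi(A)\ge\epsilon/4$. We apply Theorem 2.5 to $\chi$ conditioned on $A$, and append the resulting rule to the list.

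The classifier $f$ follows the first rule that does not abstain, and outputs $1$ if all abstain.

**Correctness.** Membership in $A$ does not depend on the label. The conditioned distribution therefore has the same target and the same noise bound, and Theorem 2.5 applies to it. By (1), each rule errs on at most a $\Delta+\epsilon/2$ fraction of the examples that it is the first to classify. The final set $A$ adds at most $\epsilon/2$ to the error.

**Running time.** By (1), each round multiplies $\chi(A)$ by at most $1-\tau$, so there are $O(\tau^{-1}\log(4/\epsilon))$ rounds. Membership in $A$ is decided by sign tests, and rejection sampling from $A$ costs a factor $O(1/\epsilon)$. We divide the failure probability $\delta$ among the polynomially many estimates, sampling stages and calls to Theorem 2.5. ∎

Under uniform noise, the standard device of relabeling a fresh sample gives a perceptron. By a *noise-free solver* we mean any procedure that returns a perceptron consistent with a correctly labeled sample.

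**Corollary 4.1** *Under uniform noise, a perceptron that disagrees with the target with probability at most $\epsilon$ can be found, with confidence $9/10$, by one call to a noise-free solver on $O((n/\epsilon)\log(1/\epsilon))$ of the original examples. Apart from this call, the algorithm uses only labels and sign tests and takes time*
$$\exp\left(O\left(n^{1/3}\log^2\frac{n}{\epsilon(1-2\Delta)}\right)\right).$$

*Proof:* By [3] there is $m_0=O((n/\epsilon)\log(1/\epsilon))$ such that, with probability $29/30$, every perceptron consistent with $m_0$ correctly labeled random examples has error at most $\epsilon$. Under uniform noise,
$$\mathrm{Prob}\{f(\mathbf x)\neq y\}=\Delta+(1-2\Delta)\,\mathrm{Prob}\{f(\mathbf x)\ne\mathrm{sgn}(\mathbf h\cdot\mathbf x)\}.$$
Apply Theorem 2.4 with accuracy $(1-2\Delta)/(30m_0)$ and $\delta=1/30$. If it succeeds, $f$ labels $m_0$ fresh examples without error with probability at least $29/30$. Pass these examples and labels to the solver. ∎

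Suppose $1/\epsilon$ and $1/(1-2\Delta)$ are polynomial in $n$, and the solver is one of the pivoting algorithms [7, 17, 20]. Then our bound for removing the noise is smaller than the known bound for the single noise-free call.

## 5. Polynomial Bounds

The only superpolynomial cost in Section 3 comes from not knowing the box $K$. We give two consequences.

### 5.1. The Number of Sign Tests

**Proposition 5.1** *For every distribution, the guarantee of Theorem 2.4 can be achieved with polynomially many examples and sign tests, if time $(n/\epsilon)^{O(n)}$ is allowed.*

*Proof:* In Section 3.5, replace both $\mathcal Y(Q)$ and $\mathcal Y^*$ by the family of all boxes, and replace $W$ by the space of additive functions. The logarithm of the number of boxes and the dimension of $W$ are polynomial, so Proposition 3.7 holds with polynomial $m$. The proof of Proposition 3.8 applies with $Y=K$ and $\Psi^*=\psi/(2n)$. Section 4 is unchanged. ∎

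### 5.2. Spread Distributions

**Definition 5.2** The distribution $\chi$ is *$c$-spread* if there is an invertible matrix $B$ such that, for every unit vector $\mathbf v$ and every $0<t\le1/2$,
$$\mathrm{Prob}\{|\mathbf v\cdot B\mathbf x|\le(t/n)^c\,\|B\mathbf x\|\}\le t .$$

For example, let $\mathbf x=(\xi,1)$, where $\xi$ has a log-concave density. A suitable $B$ makes $\xi$ isotropic, and then its one-dimensional marginals have density at most $1$ [19]. Except with probability $t/2$ we have $\|\mathbf x\|^2\le2n/t$, and hence $(t/n)^5\|\mathbf x\|\le t^{3/2}/16$. Write $\mathbf v=(\mathbf v',v_0)$. The event $|\mathbf v\cdot\mathbf x|\le t^{3/2}/16$ has probability at most $t/2$. This follows from the density bound when $\|\mathbf v'\|\ge\sqrt t/4$, and from Chebyshev's inequality otherwise. So $\chi$ is $5$-spread.

**Theorem 5.3** *For each fixed $c\ge1$, the guarantee of Theorem 2.4 can be achieved in polynomial time on all $c$-spread distributions, without knowledge of $B$.*

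*Proof:* Sign tests are unchanged by the map $\mathbf x\mapsto B\mathbf x/\|B\mathbf x\|$, and the target remains a perceptron. In the analysis we may therefore assume that $B$ is the identity and that the examples and $\mathbf h$ are unit vectors. By Section 4 it suffices to find a rule with inverse-polynomial score for $\chi'$, which is $\chi$ conditioned on a set of measure at least $\epsilon/4$. For this proof set
$$\sigma=\left(\frac{\epsilon}{128n^2}\right)^c,\qquad\tau=\frac{\epsilon\sigma^4}{128n},\qquad M=\left\lceil\frac{28n}{\tau^2}\right\rceil,\qquad\theta=\frac1{8n}.$$
For every unit vector $\mathbf v$, the slab $\{|\mathbf v\cdot\mathbf x|\le\sigma\}$ has $\chi'$-measure at most $1/(32n)$.

We modify a trial in three ways. The frame has $k=n$. The space $W$ consists of the additive functions. The only region $Y$ is the box of vectors that lie in no tail of $G$. With $\mathcal Y^*$ the family of all boxes, Proposition 3.7 holds for polynomial $m$. It remains to show that a trial outputs a rule with constant probability.

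With probability at least $31/32$, every $\mathbf a_j$ is at distance more than $\sigma$ from the span of the others. Then every linear function $c_j$ has norm between $1$ and $1/\sigma$. Call $\mathbf x$ *regular* if $|c_1(\mathbf x)|>\sigma$ and $|\mathbf h\cdot\mathbf x|>\sigma$. The other examples have measure at most $1/(16n)$. Take $\lambda_j=\sigma^2\,\mathbf h\cdot\mathbf a_j$, so that $g(\mathbf x)=\sigma^2\,\mathbf h\cdot\mathbf x/c_1(\mathbf x)$. Equation (2) still holds, and every regular example has
$$|\lambda_ju_j(\mathbf x)|\le1,\qquad|g(\mathbf x)|\ge\sigma^4 .$$

Apply Proposition 3.3. With probability at least $3/4$ the coarse examples have measure at most $\tau$, and then the expected defect is at most $3n\tau$. A regular example that is not coarse has $\mathbf q\in K$ and $|\psi|\ge\sigma^4/2$. By Proposition 2.1, with probability at least $3/4$ all but $m/(10n)$ of the sampled examples are of this kind and the average defect is at most $4n\tau$.

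In that case each wall of $K$ contains at most a $1/(9n)$ fraction of $Q$, so $Y\subseteq K$. The tails together contain at most $m/4$ examples. Hence at least $m/2$ examples in $Y$ have $|\psi|\ge\sigma^4/2$. The computation in Proposition 3.8, with $\Psi^*=\psi/(2n)$, gives
$$\mathrm E\{V_Y(\Psi^*)\}\ge\frac{\epsilon\sigma^4}{8n}-6\tau\ge8\tau .$$
The rest of that proof shows that a rule is output with probability at least $3/4$. ∎

## 6. Summary and Relation to Previous Work

The earlier algorithms first bring the examples into a position where the target has a margin on a noticeable fraction of them. They then average out the noise. Blum et al. [1] and Cohen [8] obtain the position by removing outliers, and Diakonikolas, Tzamos and Kane [12] by an approximate Forster transform. In each case the algorithm computes one position that serves all possible targets.

Our algorithm computes no such position. Proposition 3.2 shows that a random basis serves the one target at hand on a polynomial fraction of the examples. The proof only asks which term of a linear dependency is the largest. Symmetry arguments of this general kind are familiar from randomized Linear Programming [7, 14]. The price is that the good examples are delimited by a box that depends on the target.

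Several other ingredients are borrowed. Dividing an example by a linear function of itself is the *scaling* of Cohen [8]. We apply it to a hyperplane spanned by examples, which makes the scaled coordinates sortable by sign tests. Classifying part of the distribution and continuing with the rest is due to Blum et al. [1]. The objective $V_Y$ is a form of the leaky ReLU loss, and its conversion into a rule by a threshold is due to Diakonikolas, Gouleakis and Tzamos [9]. Proposition 3.5 is a version for boxes of the idea in [11]. The exponent $1/3$ also occurs in the quantum communication complexity of disjointness under product distributions [4].

The new part is the reduction in Sections 3.1–3.3. It takes an arbitrary perceptron, seen only through sign tests, to an additive function with a polynomial margin on a box of observable ranks.

## 7. Discussion

**Polynomial time.** We do not know whether sign tests allow polynomial time for all distributions, even without noise. A related geometric question is the following. Let $\chi$ be a distribution on an open halfspace that gives measure zero to every hyperplane through the origin. Pass a hyperplane through the origin and $n-1$ random examples. Is the expected absolute difference between the measures of its two sides at least $1/\mathrm{poly}(n)$? If so, a single random spanned hyperplane would be a weak learner.

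**A perceptron in the same time.** Corollary 4.1 leaves one call to a noise-free solver. Removing it would have consequences beyond learning. On the uniform distribution over $m$ examples, a perceptron with error below $1/m$ solves the corresponding system of strict inequalities. One would obtain a combinatorial algorithm for such systems that runs in time $\exp(O(n^{1/3}\log^2(nm)))$.

**Oriented matroids.** Our algorithm can be run on any oriented matroid, since it only inspects signed circuits. The analysis uses the magnitudes $|\mu_i|$, and hence the existence of coordinates, although the algorithm never sees them. We do not know whether noisy halfspaces of non-realizable oriented matroids can be learned in comparable time.
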